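\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{examplectd}{Example 1 (Ctd.)}

\newcommand{\dom}{\mathbb{D}}
\newcommand{\cl}{\langle\Gamma\rangle}
\newcommand{\poly}{|\phi|^{O(1)}}

\title{Value Elimination Gives SETH-Tight Bounds\\
for Quantified Constraints with Per-Variable Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solvers for quantified constraints shrink domains by removing values that are inconsistent or can be replaced by others. We determine how much this can save in the worst case. We use the model of Bordeaux, Cadoli and Mancini, in which each variable has its own domain, an arbitrary subset of a fixed finite set. Constraints are given as tables.

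For a constraint language $\Gamma$, let $\kappa$ be the size of the largest set of values on which $\Gamma$ can express every relation. We show that a quantified problem over $\Gamma$ with $n$ variables can be decided in time $\kappa^n$, up to a polynomial factor that depends on $\Gamma$. The exponent can be lowered to the quantifier depth and, when all variables are existential, to the treewidth. If $\kappa\ge2$ and the Strong Exponential Time Hypothesis (SETH) holds, the base $\kappa$ is optimal for depth and for treewidth. It is also optimal for the number of variables once $\Gamma$ is closed under definability. This extends the tight treewidth bounds for list homomorphisms from undirected graphs to all constraint languages. The case $\kappa=1$ gives a new proof of the tractable half of the conservative dichotomy theorem.
\end{abstract}

\section{Introduction}

\subsection{Simplifying Quantified Constraints}

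A Quantified Constraint Satisfaction Problem (QCSP) with $n$ variables and $d$ values per variable can be decided by exploring $d^n$ branches. Much of constraint programming aims at lowering $d$. Bordeaux, Cadoli and Mancini \cite{BCM} defined what it means, in the presence of quantifiers, for a value to be inconsistent, substitutable or removable, and proved that the resulting simplifications are sound.

They also found two obstacles. Deciding these properties is PSPACE-complete, and their most general forms, called \emph{shallow}, cannot be verified one constraint at a time. This leaves open how many values can be eliminated at a cost that does not exceed the cost of the remaining search.

\subsection{How Many Values Matter?}

Take the values $\pm1,\dots,\pm m$ and the four constraints
\begin{equation}\label{eq:example}
|x|\le|y|,\qquad |x|+|y|\ge|z|,\qquad x=-y,\qquad
|x|=|y|=|z|\ \wedge\ \neg(x=y=z).
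\end{equation}
On the values $\{1,-1\}$, the last one is the not-all-equal constraint. So the problem is PSPACE-complete, and a classification into tractable and intractable cases has nothing more to say about it. Such a classification does not distinguish $(2m)^n$ from $2^n$.

For this language two values per variable suffice. Which two they are depends on the instance, and to find them we solve other NP-hard problems. The point is that these can also be solved with two values per variable. We prove that the same thing happens for every language, with an appropriate number in place of two.

\subsection{Overview of the Contributions}

Call a set of values \emph{projective} for a language $\Gamma$ if every relation on that set can be expressed by constraints of $\Gamma$ and auxiliary variables with suitable domains. Let $\kappa=\kappa(\Gamma)$ be the largest size of a projective set. Write $\cl$ for the set of all relations expressible in this way.

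\begin{maintheorem}
Fix a constraint language $\Gamma$ on a finite set. Let the variables have arbitrary nonempty domains, and let the constraints be given as tables.
\begin{enumerate}
\item A QCSP $\phi$ over $\cl$, given with an elimination forest of depth $q$, can be decided in time $\kappa^q\poly$. One can always take for $q$ the number of variables.
\item A CSP $\phi$ over $\cl$, given with a tree decomposition of width $w$, can be decided in time $\kappa^w\poly$.
\item If $\kappa\ge2$ and SETH holds, neither base can be lowered, even for problems over $\Gamma$ itself. For problems over $\cl$, the base cannot be lowered even when the exponent is the number of variables.
\end{enumerate}
\end{maintheorem}

The algorithm is the main contribution. It shrinks every domain to a projective set. For existential variables it uses only inconsistency and a form of shallow substitutability that \emph{can} be verified constraint by constraint.

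Section~\ref{sec:qcsp} gives the background, and Section~\ref{sec:properties} defines the two notions on which the algorithm rests. Section~\ref{sec:simplifications} presents the simplifications, first for existential and then for universal variables. Section~\ref{sec:complexity} derives the complexity bounds, and Section~\ref{sec:conclusion} discusses earlier work. All proofs are in Appendix~\ref{app}.

\section{Quantified Constraint Satisfaction Problems}\label{sec:qcsp}

\subsection{Definitions and Notation}

Fix a finite set $\dom$. Following \cite{BCM}, a \emph{QCSP} $\phi=\langle X,Q,D,C\rangle$ consists of a linearly ordered set $X$ of variables, a quantifier $Q_x$ and a domain $D_x\subseteq\dom$ for each variable, and a set $C$ of constraints. Domains are nonempty. A constraint is a set $R$ of tuples indexed by a subset of $X$, its \emph{scope}. Tuples that fall outside the current domains are always discarded. A \emph{solution} is an assignment of all variables, within their domains, that satisfies every constraint.

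We write $t|_U$ for the restriction of a tuple to the variables in $U$, and $R|_U$ for the corresponding projection of a relation. The tuple $s[U:=t]$ agrees with $t$ on $U$ and with $s$ elsewhere.

A \emph{CSP} is a QCSP without universal variables. The \emph{relaxation} of a QCSP is the CSP obtained by making all variables existential. A value of a variable is \emph{inconsistent} in a CSP if no solution uses it. A CSP is \emph{arc consistent} if $R|_x=D_x$ for every constraint $R$ and every $x$ in its scope. In polynomial time, removing inconsistent values either establishes arc consistency or empties a domain.

\begin{definition}
A \emph{subproblem} of a CSP is obtained by choosing a set $U$ of variables, projecting every constraint onto $U$, and choosing domains $D'_x\subseteq D_x$ for $x\in U$. It is \emph{small} if $D'_x\ne D_x$ for every $x\in U$.
\end{definition}

\subsection{Game-Theoretic Material}

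A \emph{strategy} gives the value of each existential variable as a function of the preceding universal variables. Its \emph{scenarios} are the complete assignments that it can produce. It is \emph{winning} if all its scenarios are solutions, and a QCSP is true exactly when it has a winning strategy.

An \emph{outcome} is a scenario of a winning strategy. A value $a$ of $x$ is \emph{shallow-substitutable} to $b$ if, for every outcome $t$ with $t_x=a$, some outcome agrees with $t$ before $x$ and gives $x$ the value $b$ \cite{BCM}.

\subsection{Depth and Width}

An \emph{elimination forest} is a rooted forest on $X$ in which ancestors precede their descendants in the quantifier prefix and every scope lies on one branch. Its \emph{depth} is the largest number of variables on a branch. The prefix itself is such a forest, of depth $|X|$.

Moving the quantifiers inward turns $\phi$ into an equivalent sentence whose quantifiers are nested as in the forest. Hence backtracking decides a QCSP of depth $q$, with at most $d$ values per variable, in time $d^q\poly$ and polynomial space.

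Tree decompositions have their usual meaning, with every scope contained in a bag. Given one of width $w$, dynamic programming solves a CSP in time $d^w\poly$.

\subsection{Constraint Languages}

A \emph{language} $\Gamma$ is a set of relations on $\dom$. A QCSP is \emph{over} $\Gamma$ if its constraints apply relations of $\Gamma$ to its variables. The domains are not restricted.

An operation is \emph{conservative} if it always returns one of its arguments. It \emph{preserves} a relation if, applied coordinatewise to tuples of the relation, it returns a tuple of the relation. In this paper a \emph{polymorphism} of $\Gamma$ is a conservative operation that preserves every relation of $\Gamma$.

Let $\cl$ be the set of relations preserved by all polymorphisms of $\Gamma$. By \cite{BKKR,Geiger}, these are exactly the relations definable from $\Gamma$, unary relations and equality by conjunction and existential quantification. A subproblem of a CSP over $\cl$ is again over $\cl$.

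\section{Definitions of the Properties}\label{sec:properties}

\subsection{Joint Substitution}

Local reasoning fails for shallow substitutability because different constraints may ask for different changes to the later variables. The remedy is to name these changes in advance.

\begin{definition}
A \emph{joint substitution} is a family $p$ of maps $p_x:D_x\to D_x$ such that $p_x$ is the identity for every universal $x$, and $p(t)\in R$ for every constraint $R$ and every $t\in R$. It is \emph{proper} if some $p_x$ is not surjective.
\end{definition}

\begin{proposition}\label{prop:joint}
Let $p$ be a joint substitution of a QCSP. Replacing every $D_x$ by $p_x(D_x)$ preserves its truth value. If $p$ is the identity on all variables before $x$, then every $a\in D_x$ is shallow-substitutable to $p_x(a)$.
\end{proposition}

\begin{example}\label{ex}
Consider the following QCSP over the language \eqref{eq:example}:
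\[
\forall u\in\{\pm1\}\ \exists x\in\{\pm1,\pm2\}\ \exists y\in\{\pm1,\pm2\}.\quad
|u|\le|x|\ \wedge\ x=-y .
\]
Every value occurs in an outcome, and neither $x$ nor $y$ can be changed alone. Mapping $1$ to $2$ and $-1$ to $-2$ on both $x$ and $y$ is a proper joint substitution.
\end{example}

\subsection{Projective Sets}

\begin{definition}
A nonempty set $B\subseteq\dom$ is \emph{projective} if every polymorphism of $\Gamma$ restricts to a projection on $B$. The largest size of a projective set is denoted by $\kappa=\kappa(\Gamma)$.
\end{definition}

Singletons are projective, and so are nonempty subsets of projective sets. The next proposition shows that this definition agrees with the one in the introduction, and that $\kappa$ is computable when $\Gamma$ is finite.

\begin{proposition}\label{prop:projective}
For nonempty $B\subseteq\dom$, the following are equivalent:
\begin{enumerate}
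\item $B$ is projective;
\item every polymorphism of arity at most $\max(3,|B|)$ is a projection on $B$;
\item every relation on $B$ belongs to $\cl$.
\end{enumerate}
\end{proposition}

\begin{examplectd}
The operation that returns $b$ if $|b|>|a|$, and $a$ otherwise, preserves the four relations in \eqref{eq:example}. It is not a projection on two values with different absolute values. On $\{1,-1\}$, the only conservative operations that preserve not-all-equal are the projections. Hence $\kappa=2$ for every $m$.
\end{examplectd}

\section{Simplifications Allowed When a Domain Is Not Projective}\label{sec:simplifications}

On a projective set the language can express anything. We show that every other domain can be reduced. From now on $\Gamma$ is fixed. An \emph{oracle} for a class of CSPs returns a solution or reports that there is none.

\subsection{Simplifying Existential Variables}

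The following proposition is the technical core of the paper.

\begin{proposition}\label{prop:step}
Let $P$ be an arc consistent CSP over $\cl$ with a domain that is not projective. In polynomial time, using an oracle for the small subproblems of $P$, one can find either
\begin{itemize}
\item an inconsistent value, or
\item a proper joint substitution that is the identity on every projective domain.
\end{itemize}
\end{proposition}

Two features of the queries matter. They create no variables and enlarge no scopes, so they increase neither depth nor width. Also, \emph{every} domain in a query is strictly smaller than in $P$. If the queries are answered recursively, the recursion therefore has depth at most $|\dom|$. This gives the elimination procedure.

\begin{proposition}\label{prop:elimination}
Let $\phi$ be a QCSP over $\cl$ whose universal domains are projective. A polynomial-time oracle algorithm either determines that $\phi$ is false, or shrinks every existential domain to a projective set without changing the truth value. Each query is a CSP of size at most $|\phi|$ on a subset of the variables of $\phi$. Its domains are projective, and each of its scopes is contained in a scope of $\phi$.
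\end{proposition}

\subsection{Simplifying Universal Variables}

A non-projective universal domain contains a value that needs to be offered to only a bounded number of variables at a time. We try all choices of these variables and expand their quantifiers into conjunctions.

\begin{proposition}\label{prop:universal}
Let $\phi$ be a QCSP over $\cl$ with an elimination forest of depth $q$. In polynomial time one can compute a list of QCSPs over $\cl$ such that $\phi$ is true iff all of them are true. Each has projective universal domains and comes with an elimination forest of depth $q$.
\end{proposition}

\section{Complexity Results}\label{sec:complexity}

\subsection{Encoding Issues}

Constraints are encoded by listing their tuples, and $|\phi|$ is the length of the encoding. The language may be infinite. The polynomials, including their degrees, may depend on $\Gamma$.

SETH \cite{IP} states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O((2-\varepsilon)^n)$. It is used only for the lower bounds.

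\subsection{A Common Upper Bound}

\begin{proposition}\label{prop:upper}
A QCSP $\phi$ over $\cl$ with an elimination forest of depth $q$ can be decided in time $\kappa^q\poly$ and polynomial space. A CSP $\phi$ over $\cl$ with a tree decomposition of width $w$ can be decided in time $\kappa^w\poly$.
\end{proposition}

When $\kappa=1$, the time is polynomial. When $\kappa\ge2$, the language expresses all ternary clauses on some pair of values, so its CSP is NP-complete and its QCSP is PSPACE-complete. We thus recover the dichotomies of Bulatov \cite{Bulatov11} and of Bodirsky and Chen \cite{BodirskyChen}. Neither is used in our proofs.

\subsection{Matching Lower Bounds}

\begin{proposition}\label{prop:lower}
Assume SETH. Let $\kappa\ge2$ and $1\le\beta<\kappa$. There is no algorithm with running time $\beta^k\poly$ for any of the following:
\begin{enumerate}
\item CSPs over $\Gamma$, where $k$ is the depth of a given elimination forest;
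\item CSPs over $\Gamma$, where $k$ is the width of a given tree decomposition;
\item QCSPs over $\Gamma$, where $k$ is the depth of a given elimination forest that has $O(\log|\phi|)$ existential variables on each branch;
\item CSPs over a suitable finite subset of $\cl$, depending on $\beta$, where $k$ is the number of variables.
\end{enumerate}
\end{proposition}

Propositions~\ref{prop:upper} and~\ref{prop:lower} prove the Main Theorem. Items 1 and 3 show that the same base is needed for both quantifiers. In item 4, one cannot replace $\cl$ by $\Gamma$: ternary clauses have $\kappa=2$, and 3-SAT can be solved with a base below $2$.

\section{Concluding Remarks}\label{sec:conclusion}

\subsection{Related Works}

The closest results concern list homomorphisms, which are CSPs with per-variable domains over one symmetric binary relation. Lokshtanov, Marx and Saurabh \cite{LMS} found the optimal base for colouring parameterized by treewidth. Egri, Marx and Rz\k{a}\.zewski \cite{EMR} found it for list homomorphisms to reflexive graphs, and Okrasa, Piecyk and Rz\k{a}\.zewski \cite{OPR} for all undirected graphs. These list homomorphism algorithms combine the removal of dominated values with graph decompositions. We know of no earlier classification for directed graphs, for relations of higher arity, or with quantifiers.

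Our lower bounds follow a familiar pattern. They start from a theorem of Lampis \cite{Lampis} and attach small gadgets to a common set of variables, as in \cite{EFMR}. Projectivity was used to build such gadgets in \cite{OR}.

The conservative dichotomy \cite{Bulatov11} has shorter proofs by Barto \cite{Barto} and Bulatov \cite{Bulatov16}. Recursion on smaller domains comes from this line of work. Lemmas~\ref{lem:coupled} and~\ref{lem:tied} are counterparts of its rectangularity theorems. Those theorems assume a tractable language, whereas here any pair of values may be hard.

Joint substitutions are endomorphisms of the instance. They are related to Freuder's functional interchangeability \cite{Freuder}, and Mar\'oti \cite{Maroti} used them under the name of consistent maps. His method for finding them multiplies the number of variables, which would change the base of the exponential. The tests in the proof of Lemma~\ref{lem:binary} avoid this.

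Several other ingredients are borrowed. Lemma~\ref{lem:blocks} is a case of Gallai's modular decomposition \cite{Gallai}. The proof of Lemma~\ref{lem:full}(b) follows the absorption argument of Barto and Kozik \cite{BartoKozik}. Conservative semiprojections were studied by Je\v{z}ek and Quackenbush \cite{JQ}. Proposition~\ref{prop:universal} uses Chen's collapsing technique \cite{Chen}, also used in \cite{BodirskyChen}, and stops it at a projective set instead of a singleton.

\subsection{Conclusion}

In the model of \cite{BCM}, one integer determines the exponential cost of a language in terms of depth and treewidth, assuming SETH. Value elimination attains this cost, including the time spent in detecting the values.

The proofs rely on the freedom to choose each domain. Without it, polymorphisms need not be conservative, and even the coarse classification of QCSPs involves further complexity classes \cite{ZhukMartin,Zhuk}. The optimal base in that setting is not determined here.

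\appendix
\section{Proofs of the Propositions}\label{app}

\subsection{Joint Substitutions and Projective Sets}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
Only existential domains change, so a winning strategy of the reduced problem is winning for the original one. Conversely, compose each function of a winning strategy with the corresponding $p_x$. Since $p$ fixes the universal values, the new scenarios are the tuples $p(t)$, where $t$ is an old scenario. They are solutions and lie in the reduced domains.

In particular $p$ maps outcomes to outcomes. The outcome $p(t)$ is the witness required for shallow substitutability.
\end{proof}

A ternary operation is a \emph{majority} if $g(a,a,b)=g(a,b,a)=g(b,a,a)=a$, and is \emph{Mal'tsev} if $g(b,a,a)=g(a,a,b)=b$. An operation of arity at least $3$ is a \emph{semiprojection} onto argument $i$ if it returns its $i$th argument whenever two arguments are equal. This includes the projections.

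\begin{lemma}\label{lem:minimal}
Let $g$ be an operation of arity $k\ge3$ on a set with at least two elements. Suppose that identifying any two arguments of $g$ gives a projection. Then $g$ is a majority, a Mal'tsev operation up to a permutation of its arguments, or a semiprojection. The case, and the permutation or index, are determined by which projections result from identifying the arguments into two groups.
\end{lemma}

\begin{proof}
For $k\ge4$, \'Swierczkowski's lemma \cite{Sw} says that $g$ is a semiprojection. Its index is found by placing $b$ in one position and $a$ in all the others. For $k=3$, count how many of $g(b,a,a)$, $g(a,b,a)$, $g(a,a,b)$ are identically $b$. None gives a majority, one gives a semiprojection, and two or three give a Mal'tsev operation after a permutation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:projective}]
Clearly 1 implies 2 and 3. Suppose that $B$ is not projective, and take a polymorphism of least arity $k$ that is not a projection on $B$. If $k\ge4$, it is a semiprojection on $B$, so it differs from a projection on a tuple of $k$ distinct values. Thus $k\le\max(3,|B|)$, and 2 implies 1.

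Finally, consider the relation on $B$ whose $k$ tuples are the tables of the $k$ projections $B^k\to B$. Applying a $k$-ary operation to these tuples gives its own table on $B$. So an operation that preserves this relation is a projection on $B$, and 3 implies 1.
\end{proof}

\subsection{Relations Preserved by a Binary Operation}\label{app:binary}

In this subsection each domain carries a conservative binary operation, written $ab$. The operation may depend on the variable. Tuples are multiplied coordinatewise. A relation is \emph{closed} if it is closed under this product, and \emph{subdirect} if it projects onto each of its domains.

Draw an arc $a\to b$ when $a\ne b$ and $ab=b$. Multiplying $s$ on the right by $t$ thus moves $s_x$ to $t_x$ if there is an arc between them in that direction, and leaves it in place otherwise. We assume that the operation is either \emph{oriented} (no domain has two opposite arcs) or \emph{undirected} (every arc has its opposite). Coordinate by coordinate, one checks that
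\begin{equation}\label{eq:identities}
s(st)=st=(st)t,\qquad\text{and, in the undirected case,}\quad (st)s=s .
\end{equation}

A \emph{component} is a strongly connected set of values that no arc leaves. A value is \emph{final} if it lies in a component. It is \emph{stable} if it is final or has no arc to a final value. A tuple is final, or stable, if all its values are. In the undirected case every value is final.

We use two elementary facts.
\begin{itemize}
\item[(F1)] In a closed subdirect relation, one coordinate of a tuple can be moved along any path by right multiplications with tuples of the relation. No coordinate ever leaves a component. Hence every tuple can be moved to a final one.
\item[(F2)] If $a=d_0\to d_1\to\dots\to d_m=b$, then multiplying $a$ and $b$ on the right by $d_1,\dots,d_m$ in turn makes them equal. Indeed, $a$ follows the path, and $b$ stays in place until it joins $a$ or is reached by it.
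\end{itemize}

A component $K$ is \emph{prime} if $|K|\ge2$ and the complement of its digraph is also strongly connected. In the oriented case the complement contains all reversed arcs, so every component with at least two values is prime. A nonempty set $M\subseteq K$ is a \emph{module} if, for $a\in M$ and $b\in K\setminus M$, the presence of the arcs $a\to b$ and $b\to a$ does not depend on $a$.

\begin{lemma}\label{lem:blocks}
The maximal proper modules of a prime component $K$ partition $K$.
\end{lemma}

\begin{proof}
Singletons are modules, and the union of two intersecting modules is a module. So two distinct maximal proper modules $M,M'$ that intersect would have union $K$. Choose $a\in M\setminus M'$. For $m\in M$ and $b\in K\setminus M$ we have $m\to b$ iff $a\to b$. The latter does not depend on $b$, because $b\in M'$ and $a\notin M'$. Thus all pairs from $M$ to $K\setminus M$ are arcs, or none is. Either case contradicts primeness.
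\end{proof}

We call these modules the \emph{blocks} of $K$. From one block to another, either all pairs are arcs or none is. The resulting digraph on the blocks has at least two vertices, and both it and its complement are strongly connected. In particular, each block has an arc to some other block, an arc from some other block, and no arc to some other block.

\begin{lemma}\label{lem:full}
Let $K$ be a prime component and $E$ a closed relation. Let $T\subseteq K\times E$ be closed and project onto both $K$ and $E$. Call $e\in E$ \emph{full} if $K\times\{e\}\subseteq T$.
\begin{itemize}
\item[(a)] If $e$ is full and $e'\in E$, then $ee'$ and $e'e$ are full.
\item[(b)] If some element of $E$ is related to values in two different blocks, then some element of $E$ is full.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $(a,ee')\in T$ and $b\in K$, then $T$ contains $(b,e)(a,ee')=(ba,ee')$. Here $ba=b$ whenever $b\not\to a$. Since the complement is strongly connected, $ee'$ is full. If $(a,e'e)\in T$ and $b\in K$, then $T$ contains $(a,e'e)(b,e)=(ab,e'e)$. Since $K$ is strongly connected, $e'e$ is full.

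(b) Let $T_m\subseteq K^m$ consist of the tuples whose entries are all related to one common element of $E$. This relation is closed.

Suppose first that $T_2=K^2$. We show by induction that $T_m=K^m$. If $T_{m-1}=K^{m-1}$, then $T_m\subseteq K\times K^{m-1}$ projects onto both factors, and the constant tuples of $K^{m-1}$ are full for it. Every tuple of $K^{m-1}$ is reached from a constant one by right multiplications, moving one coordinate at a time. So $T_m=K^m$ by (a). Taking $m=|K|$ gives a full element of $E$.

It remains to prove that $T_2=K^2$. Its transitive closure is a closed equivalence relation. Each class of such a relation is a module. Indeed, suppose that $a,a'$ are equivalent. If $ab=b$ and $a'b=a'$, then $b$ is equivalent to $a'$. If $ba=a$ and $ba'=b$, then $b$ is equivalent to $a$.

By hypothesis one class meets two blocks, so it is all of $K$. Repeatedly composing $T_2$ with itself therefore gives $K^2$. If $T_2\ne K^2$, repeated squaring yields a closed, reflexive and symmetric $S\ne K^2$ with $S\circ S=K^2$. The case already treated gives a full element for $S$. Then (a) and strong connectivity give $S=K^2$, a contradiction.
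\end{proof}

Let $R$ be closed and subdirect, and let $K\subseteq D_x$ be a component. Put $R_K=\{t\in R:t_x\in K\}$. This set is closed under right multiplication by $R$. If $K$ is prime, call a coordinate $y$ \emph{coupled} to $(x,K)$ when, for $t\in R_K$, the value $t_y$ determines the block of $t_x$. The coordinate $x$ itself is coupled to $(x,K)$.

\begin{lemma}\label{lem:coupled}
Let $R$ be closed and subdirect, let $K\subseteq D_x$ be a prime component, and let $L$ be the set of coordinates coupled to $(x,K)$.
\begin{itemize}
\item[(a)] For $y\in L$, the set $K_y=R_K|_y$ is a prime component of $D_y$. For $t\in R$, we have $t_y\in K_y$ iff $t_x\in K$. For $t\in R_K$, the blocks of $t_x$ and $t_y$ correspond under an isomorphism of the block digraphs.
\item[(b)] If $s,t\in R_K$ and $s$ is stable, then $s[L:=t]\in R$.
\end{itemize}
\end{lemma}

By (a), coupling is an equivalence relation on the pairs formed by a coordinate of $R$ and one of its prime components.

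\begin{proof}
(a) For $d\in K_y$, let $\varphi(d)$ be the block of $K$ that $d$ determines. If $t,t'\in R_K$ and $\varphi(t_y)\ne\varphi(t'_y)$, then $t_y\to t'_y$ iff $t_x\to t'_x$. Otherwise $tt'$ would combine the $y$-value of one tuple with the $x$-value of the other.

So the arcs between different fibres of $\varphi$ are those of the block digraph of $K$. Nonempty walks in this digraph, or in its complement, lift to $K_y$ with any prescribed endpoints in the end fibres. Hence $K_y$ and its complement are strongly connected. No arc leaves $K_y$, by (F1). Thus $K_y$ is a prime component.

The fibres of $\varphi$ are proper modules, so each block of $K_y$ is a union of fibres. The corresponding union of blocks of $K$ is a proper module of $K$, hence a single block. So the fibres are exactly the blocks of $K_y$.

Finally, suppose that $t\in R$, $t_y\in K_y$ and $t_x\notin K$. Choose $r\in R_K$ with $r_y\to t_y$ and $\varphi(r_y)\ne\varphi(t_y)$. Then $rt$ has value $r_x$ at $x$ and value $t_y$ at $y$. This contradicts the definition of $\varphi$.

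\smallskip
(b) We use induction on the arity of $R$. Let $J$ be the set of coordinates outside $L$. We may assume that $J\ne\emptyset$. Put
\[
E=R_K|_J,\qquad Y=R_K|_L,\qquad Y_e=\{r|_L:r\in R_K,\ r|_J=e\}\quad(e\in E).
\]
We must show that $Y_e=Y$ for every stable $e\in E$.

The block of a member of $Y$ means the block of its $x$-value. By (a), if $a,b\in Y$ have different blocks, then $ab=b$ when there is an arc from the block of $a$ to that of $b$, and $ab=a$ otherwise. Call $e$ full if the $x$-values in $Y_e$ cover $K$. The set $E$ is closed under right multiplication by $R|_J$. By \eqref{eq:identities}, any such multiplier can be replaced by the resulting product, which lies in $E$.

\smallskip
\emph{Step 1: some $e\in E$ is full.}
Let $y\in J$. By Lemma~\ref{lem:full}(b), the projection of $R_K$ onto $\{x,y\}$ has a full value $d$. Every final $d'\in R_K|_y$ is then full for this projection, by Lemma~\ref{lem:full}(a). Indeed, either $d'd=d'$, or $d'\to d$ and there is a path from $d$ back to $d'$.

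Choose a final $r\in R_K$. By one right multiplication, obtain from it a tuple $r'$ whose $x$-value is in another block. At every coordinate, $r$ and $r'$ lie in the same component. Choose a block $M$, different from that of $r_x$, to which $r_x$ has no arc.

For each $y\in J$ in turn, take a path from the current $r_y$ to the current $r'_y$. Its values are final, so they are the $y$-values of tuples of $R_K$ whose $x$-values lie in $M$. Multiply both $r$ and $r'$ by these tuples. By (F2) they become equal at $y$, and they remain equal wherever they already were. The value $r_x$ does not move, and $r'_x$ can move only into $M$.

At the end, $r|_J=r'|_J$ while $r_x$ and $r'_x$ are in different blocks. Lemma~\ref{lem:full}(b) gives a full element of $E$.

\smallskip
\emph{Step 2: if $e$ is full and $e'\in E$, then $ee'$ is full and $Y_{ee'}\supseteq Y_e\cup Y_{e'}$.}
Fullness follows from Lemma~\ref{lem:full}(a). For $b\in Y_{e'}$, choose $a\in Y_e$ in another block that has an arc to the block of $b$. Then $(a,e)(b,e')=(b,ee')$. For $b\in Y_e$, choose $a\in Y_{ee'}$ in another block to which the block of $b$ has no arc. Then $(b,e)(a,ee')=(b,ee')$.

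Multiplying a full element by all elements of $E$ in turn therefore gives an $e^*$ with $Y_{e^*}=Y$. This equality survives further right multiplications, so we may take $e^*$ final.

\smallskip
\emph{Step 3: $Y_e=Y$ for every stable $e\in E$.}
Put $e_1=ee^*$. It is full by Lemma~\ref{lem:full}(a). Since $e_1e^*=e_1$, Step 2 gives $Y_{e_1}=Y$. It now suffices to move $e_1$ to $e$ by right multiplications. In the undirected case, $e_1e=e$.

Consider the oriented case. Since $e$ is stable and $e^*$ is final, $e_1$ and $e$ differ only at coordinates where they lie in one common component. Such a component is prime, and $e_1$ is stable. Let $K'\subseteq D_y$ be one of these components, and let $L'$ be the set of coordinates coupled to $(y,K')$ in $R'=R|_J$.

By (a) there is a sequence $e_1|_{L'}=b^0,b^1,\dots,b^m=e|_{L'}$ in $R'_{K'}|_{L'}$ that follows a nonempty walk of the block digraph. Thus $b^ib^{i+1}=b^{i+1}$. By induction, each $e_1[L':=b^i]$ belongs to $R'$. Multiplying by these tuples in turn moves $e_1$ to $e_1[L':=e]$. This tuple is stable and differs from $e$ at fewer coordinates. Repeating the argument reaches $e$.
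\end{proof}

Components $K\subseteq D_x$ and $K'\subseteq D_y$ are \emph{tied} in $R$ if, for every $t\in R$, we have $t_x\in K$ iff $t_y\in K'$.

\begin{lemma}\label{lem:tied}
Suppose that the operation is undirected. Let $R$ be closed and subdirect, let $K\subseteq D_x$ be a component, and let $L$ be the set of coordinates that have a component tied to $K$. If $s,t\in R_K$, then $s[L:=t]\in R$.
\end{lemma}

\begin{proof}
For $r,r'\in R$, let $Z(r,r')$ be the set of coordinates at which they lie in the same component. Let $F(r)$ be the set of tuples of $R$ that lie in the same component as $r$ at every coordinate. By (F1), $F(r)$ takes all values of these components. We first show that
\begin{equation}\label{eq:copy}
r[Z:=r']\in R\qquad\text{for } Z=Z(r,r').
\end{equation}
By (F2), multiplying both $r$ and $r'$ by suitable tuples of $F(r')$ makes them equal on $Z$. During this process the second tuple runs through a sequence $r'=r'_0,\dots,r'_m$ in $F(r')$, and $r'_{i+1}r'_i=r'_i$ by \eqref{eq:identities}. Now multiply the first tuple by $r'_{m-1},\dots,r'_0$. It ends equal to $r'$ on $Z$. Outside $Z$ it has never moved, since all multipliers were in $F(r')$. This proves \eqref{eq:copy}.

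Say that a set $Z$ \emph{splits} if $r[Z:=r'']\in R$ for all $r,r''\in F(s)$. Such sets are closed under complement and intersection. Every set $Z=Z(s,r')$ splits: apply \eqref{eq:copy} to $r'$ and $r''$, and then to $r$ and $r'[Z:=r'']$.

Each $Z(s,r')$ contains all of $L$ or none of it. For $y\notin L$, the component of $s_y$ is not tied to $K$, so some $Z(s,r')$ contains exactly one of $x$ and $y$. Hence $L$ splits. By \eqref{eq:copy}, $s[Z(s,t):=t]$ belongs to $F(s)$, and it agrees with $t$ on $L$. Therefore $s[L:=t]\in R$.
\end{proof}

\subsection{Eliminating Existential Values}

\begin{lemma}\label{lem:binary}
Let $P$ be an arc consistent CSP. Suppose that a conservative binary operation is given on each domain, and that all constraints are closed. Let $N$ be the set of variables on which the operation is not a projection, and assume $N\ne\emptyset$. In polynomial time, using an oracle for small subproblems, one can find an inconsistent value or a proper joint substitution that is the identity outside $N$.
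\end{lemma}

\begin{proof}
If some arc has no opposite, replace $ab$ by $(ab)a$ on all domains. This keeps exactly the arcs without opposites, and the constraints remain closed. The new operation is oriented, and the new $N$ is a nonempty subset of the old one.

Otherwise the operation is undirected. Exchanging its two arguments then replaces every graph by its complement. We may therefore assume one of three cases:
\begin{itemize}
\item[(i)] the operation is undirected, and the graph of some $x\in N$ is disconnected;
\item[(ii)] the operation is undirected, and $D_x$ is a prime component for some $x\in N$;
\item[(iii)] the operation is oriented.
\end{itemize}

\emph{Clusters.}
In case (i), a \emph{cell} is a pair $(x,K)$ where $K\ne D_x$ is a component, and two cells are adjacent if they are tied in some constraint. By arc consistency, a component tied to a cell is again a cell. In cases (ii) and (iii), a cell is a pair $(x,K)$ where $K$ is a prime component, and two cells are adjacent if they are coupled in some constraint. A \emph{cluster} is a maximal connected set of cells.

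Let $(x,K)$ be a cell and $a\in K$. A solution with $x=a$ takes a value in every cell of the cluster. So $a$ is inconsistent if the cluster has two cells on one variable. Otherwise, form a subproblem on the variables of the cluster, with domain $\{a\}$ for $x$. In case (i), the other domains are the cells. In cases (ii) and (iii), they are the blocks determined by $a$ through Lemma~\ref{lem:coupled}(a), along a spanning tree of the cluster.

This subproblem is small. If it has no solution, $a$ is inconsistent. Otherwise the oracle gives a \emph{cluster solution} $\sigma$ with $\sigma_x=a$. We do this for every value of every cell, and we may assume that no inconsistent value has been found.

Choose any set of clusters, and a cluster solution for each. The associated \emph{selection} $\rho$ maps all values of each of their cells $(y,K)$ to the chosen $\sigma_y\in K$, and fixes every other value. For every constraint $R$ and every set $U$ of variables,
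\begin{equation}\label{eq:selection}
r\in R|_U \text{ and } r \text{ is stable}\quad\Longrightarrow\quad \rho(r)\in R|_U .
\end{equation}
To see this, note that ties and couplings depend only on binary projections, so they are the same in $R|_U$ as in $R$. The coordinates at which $r$ lies in a chosen cell fall into classes $L$ of tied or coupled cells. On each class, the chosen cluster solution is the restriction of a tuple of $R|_U$. Lemma~\ref{lem:tied} or Lemma~\ref{lem:coupled}(b) replaces the classes one at a time, and the tuple remains stable.

\smallskip
\emph{Cases (i) and (ii).}
Some cell has at least two values. Take a selection for its cluster. All tuples are stable, so by \eqref{eq:selection} this is a proper joint substitution. Outside $N$ each graph is empty or complete, and so has no cell with two or more values. The selection is therefore the identity there.

\smallskip
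\emph{Case (iii).}
Here $N$ is the set of variables whose digraph has an arc. For every $z\in N$ and every final $a\in D_z$, fix a selection $\rho^{z,a}$ on all clusters such that $\rho^{z,a}_z(a)=a$. For $z\in U\subseteq N$, let $\mathrm{Test}(U,z,a)$ be the following subproblem on $U$. The domain of $z$ is $\{a\}$. The domain of each other $y$ is the image under $\rho^{z,a}_y$ of the stable values of $D_y$.

This subproblem is small. If $D_y$ has a non-final value, then the last non-final value on a path to a component is not stable, and is excluded. If all its values are final, then it has a prime component, of which only one value is kept.

Call $U\subseteq N$ \emph{good} if $\mathrm{Test}(U,z,a)$ has a solution for every $z\in U$ and every final $a\in D_z$. The empty set is good.

Suppose that $N$ is good. Choose $z\in N$ and a final $a\in D_z$ with an incoming arc. Let $t$ solve $\mathrm{Test}(N,z,a)$. Put $p_y(b)=bt_y$ for $y\in N$, and let $p_y$ be the identity for $y\notin N$. On each constraint $R$, this map is right multiplication by any tuple of $R$ that agrees with $t$ on $N$. Thus $p$ is a joint substitution. It is proper because $p_z$ is not injective.

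Suppose that $N$ is not good. Start with $U=N$ and find an unsatisfiable $\mathrm{Test}(U,z,a)$. If $U\setminus\{z\}$ is not good, repeat with this smaller set. After polynomially many queries we obtain $U,z,a$ such that
\[
\mathrm{Test}(U,z,a)\text{ has no solution, and } U'=U\setminus\{z\}\text{ is good.}
\]
We claim that $a$ is inconsistent for $z$.

Otherwise, let $s$ be a solution of $P$ with $s_z=a$. If $s|_{U'}$ has an unstable value at $y$, this value has an arc to a final value $b$. Multiply $s|_{U'}$ on the right by a solution of $\mathrm{Test}(U',y,b)$. The number of final coordinates increases. Repeating this, we reach a stable assignment $s'$ of $U'$.

Let $s''$ be $\rho^{z,a}(s')$, extended by $s''_z=a$. It lies in the domains of $\mathrm{Test}(U,z,a)$. Now fix a constraint $R$. Each multiplier that we used agrees on $U'$ with a tuple of $R|_U$. Multiplying the restriction of $s$ by these tuples gives an $r\in R|_U$ that agrees with $s'$ on $U'$. If $z$ is in the scope, then $r_z$ lies in the component of $a$, which $\rho^{z,a}_z$ maps to $a$.

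So $r$ is stable, and $\rho^{z,a}(r)$ is the restriction of $s''$ to the scope of $R|_U$. By \eqref{eq:selection}, $s''$ satisfies $R|_U$. Hence $s''$ solves $\mathrm{Test}(U,z,a)$, a contradiction.
\end{proof}

The language may have no useful binary polymorphism. In that case we either solve a part of the instance directly, or build a binary operation for the instance at hand.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $g$ be a polymorphism of least arity $k$ that is not a projection on some domain of $P$, say $D_x$. There are finitely many families of subsets of $\dom$, so $g$ can be read from a fixed table. We have $k\ge2$. If $k=2$, apply Lemma~\ref{lem:binary}.

Let $k\ge3$. By minimality, Lemma~\ref{lem:minimal} applies to $g$ on every domain with at least two values. Let $f$ be a binary operation obtained by identifying arguments of $g$. It is a projection on each domain. Let $W_f$ be the set of variables with at least two values on which $f$ is the same projection as on $D_x$. For $s,t$ in a constraint $R$, one of $f(s,t)$ and $f(t,s)$ equals $s[W_f:=t]$.

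Let $W$ be the intersection of all the sets $W_f$. Since $s[Z\cap Z':=t]=s[Z:=s[Z':=t]]$, we have
\begin{equation}\label{eq:factor}
s[W:=t]\in R\qquad\text{for every constraint $R$ and all } s,t\in R .
\end{equation}
The set $W$ contains $x$. On all its domains, $g$ falls under the same case of Lemma~\ref{lem:minimal}, with the same permutation or index.

\smallskip
\emph{Majority and Mal'tsev operations.}
In these cases no domain in $W$ is projective. A CSP given by tables that are preserved by a fixed majority operation \cite{JCC}, or by a fixed Mal'tsev operation \cite{BulatovDalmau}, can be solved in polynomial time. This applies to the projection of $P$ onto $W$: tag each value with its domain, and extend $g$ to triples with mixed tags so that its defining identities hold.

If the projection has no solution, every value is inconsistent. If it has a solution $\sigma$, map $D_y$ to $\sigma_y$ for $y\in W$ and fix all other values. By \eqref{eq:factor}, this is a proper joint substitution.

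\smallskip
\emph{Semiprojections.}
Permute the arguments so that $g$ is a semiprojection onto its first argument on all domains in $W$, and $g(a_1,\dots,a_k)=a_2$ for some distinct $a_1,\dots,a_k\in D_x$. Define
\[
h(v_1,\dots,v_k)=g\bigl(v_1,\ g(v_1,\dots,v_k),\ v_3,\dots,v_k\bigr).
\]
On the domains in $W$, we have $h(v)=v_2$ if $g(v)=v_2$. In every other case the outer tuple has a repeated entry, and $h(v)=v_1$.

In a copy of $P$, set $x=a_3$ and enforce arc consistency. If a domain becomes empty, then $a_3$ is inconsistent. Otherwise let $D'_y$ be the resulting domains. For $y\in W$, define
\[
f_y(a,b)=\begin{cases}
b&\text{if }h(a,b,v_3,\dots,v_k)=b\text{ for some }v_3\in D'_y\text{ and }v_4,\dots,v_k\in D_y,\\
a&\text{otherwise.}
\end{cases}
\]
For $y\notin W$, put $f_y(a,b)=a$.

This family preserves every constraint $R$. To see it, take $s,t\in R$ and start with $r=s$. For each choice of $r_3\in R\cap\prod_yD'_y$ and $r_4,\dots,r_k\in R$ in turn, replace $r$ by $h(r,t,r_3,\dots,r_k)$. The tuple stays in $R$. At $y\in W$, its value can change only from $s_y$ to $t_y$, and then remains there. Both $P$ and the copy are arc consistent, so every choice of $v_3,\dots,v_k$ in the definition of $f_y$ is tried. The final tuple thus agrees with $f(s,t)$ on $W$. By \eqref{eq:factor}, $f(s,t)=s[W:=r]\in R$.

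We have $f_x(a_1,a_2)=a_2$. Since $D'_x=\{a_3\}$, we also have $f_x(a_1,a_3)=a_1$. So $f_x$ is not a projection. On a projective domain, $f_y$ is the first projection. Lemma~\ref{lem:binary} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elimination}]
First consider a CSP. Enforce arc consistency, and stop if a domain becomes empty. If some domain is not projective, apply Proposition~\ref{prop:step}. Remove the inconsistent value that it finds, or replace the domains by their images under the joint substitution, and repeat. Each round removes a value and preserves satisfiability. Once all domains are projective, one oracle query solves the remaining CSP. Its solutions are solutions of the original CSP.

Answer the queries of Proposition~\ref{prop:step} by calling this procedure recursively. In a small subproblem the largest domain is strictly smaller than in the calling problem. The recursion therefore has depth at most $|\dom|$. Each call makes polynomially many further calls, on instances that are no larger. So the total time is polynomial. Only the queries with projective domains reach the oracle, and they have the stated form.

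For a QCSP, run the same loop on its relaxation. The joint substitutions are the identity on the universal domains, since these are projective. They preserve truth by Proposition~\ref{prop:joint}. Every outcome is a solution of the relaxation, so inconsistent existential values can be removed. If a universal value is found inconsistent, the QCSP is false, because every strategy has a scenario that uses this value.
\end{proof}

\subsection{Eliminating Universal Values}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Let $B$ be a nonempty set that is not projective. We first find $b\in B$, a polymorphism $g$ of some arity $k$, and tuples $w^1,\dots,w^k\in B^k$ such that
\begin{equation}\label{eq:collapse}
g(w^i)=b\quad\text{and}\quad w^i_i\ne b\qquad(1\le i\le k).
\end{equation}
Take $g$ of least arity that is not a projection on $B$.
\begin{itemize}
\item Let $k=2$. If some arc $a\to b$ has no opposite, use $(a,b)$ and $(b,a)$. Otherwise the graph on $B$ is undirected, and neither empty nor complete. Some $b$ then has a neighbour $a$ and a non-neighbour $a'\ne b$. Use $(a,b)$ and $(b,a')$.
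\item For a majority, take $a\ne b$ and use $(a,b,b)$, $(b,a,b)$ and $(b,b,a)$.
\item For a Mal'tsev operation, use $w^1=(a,a,b)$ and $w^2=w^3=(b,a,a)$.
\item For a semiprojection onto the first argument, choose $w^1$ with $b=g(w^1)\ne w^1_1$. For $i>1$, use $(b,a,\dots,a)$ with $a\ne b$.
\end{itemize}
By Lemma~\ref{lem:minimal}, this covers all cases up to a permutation of the arguments.

Let $A$ be the set of universal variables with domain $B$. For $S\subseteq A$, obtain $\phi_S$ by removing $b$ from the domains of $A\setminus S$. We claim that $\phi$ is true iff $\phi_S$ is true for every $S$ with $|S|<k$. The forward direction is clear.

For the converse, we prove that every $\phi_S$ is true by induction on $|S|$. If $|S|\ge k$, choose distinct $u_1,\dots,u_k\in S$ and a winning strategy $\sigma_j$ for each $\phi_{S\setminus\{u_j\}}$. Run these strategies in parallel. When the opponent assigns $b$ to $u_i$, give $\sigma_j$ the value $w^i_j$. Give every other universal move to all the strategies unchanged. These moves are legal by \eqref{eq:collapse}.

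At an existential variable, play $g$ applied to the $k$ answers. This value is in the domain because $g$ is conservative. The resulting scenario is $g$ applied to the $k$ simulated scenarios, so it satisfies every constraint. This proves the claim.

Apply the claim to all non-projective sets $B$, in order of decreasing size. We obtain polynomially many QCSPs whose conjunction is equivalent to $\phi$. In each, the number of universal variables with a non-projective domain is at most a constant $K$ that depends only on $\Gamma$.

Expand these variables, deepest first. To expand $u$, replace the subtree rooted at $u$ by one copy for each $a\in D_u$. Give the copy of $u$ the domain $\{a\}$, and copy the constraints that meet the subtree. Order the variables by any linear extension of the new forest. In the sentence nested along the forest, this replaces a universal quantifier by a conjunction. It preserves truth and depth. The number of variables and constraints grows by a factor of at most $|\dom|^K$ in total, and all universal domains are now projective.
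\end{proof}

\subsection{The Complexity Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Apply Proposition~\ref{prop:universal}, and then apply Proposition~\ref{prop:elimination} to each resulting QCSP. Every query inherits an elimination forest of depth at most $q$, by skipping the absent variables. The queries and the final QCSPs have at most $\kappa$ values per variable, and there are polynomially many of them. Backtracking solves each in time $\kappa^q\poly$ and polynomial space.

For a CSP with a tree decomposition, use only Proposition~\ref{prop:elimination}. Every query inherits the decomposition, and dynamic programming solves it in time $\kappa^w\poly$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use the following theorem of Lampis \cite{Lampis}. Under SETH, for every integer $d\ge2$ and every $1\le\beta<d$, there is an $r$ such that CSPs with $n$ variables, $d$ values and constraints of arity at most $r$ cannot be solved in time $\beta^n\poly$.

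Apply it with $d=\kappa$, and identify the values with a projective set $B$. Item 4 follows from Proposition~\ref{prop:projective}.

Every nonempty relation on $B$ has a definition by a CSP over $\Gamma$ with auxiliary variables, which we call a gadget. Unary relations in the definition become domains. Equalities can be removed by merging variables, unless they force two distinguished variables to be equal. This exception does not arise for the graph of a cyclic permutation of $B$, and two copies of that graph define equality on $B$. So equalities are never needed. For bounded arity, the gadgets have bounded size.

Take a CSP on $B$ with variables $x_1,\dots,x_n$ and nonempty constraints of arity at most $r$. Replace each constraint by its gadget, with fresh auxiliary variables. Place $x_1,\dots,x_n$ on a path, and the auxiliary variables of each gadget on a separate path below it. This forest has depth $n+O(1)$. Its branches are the bags of a tree decomposition of width $n+O(1)$. Items 1 and 2 follow.

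For item 3, name two values of $B$ as $0$ and $1$. Repeat constraints so that they are indexed by the strings $j\in\{0,1\}^\ell$, with $1\le\ell=O(\log|\phi|)$. Quantify $x_1,\dots,x_n$ universally over $B$, and then $y_1,\dots,y_\ell$ existentially over $\{0,1\}$.

For each $j$, add a separate branch of existential Boolean variables $z_{j,1},\dots,z_{j,\ell}$. Constraints of arity at most $3$ enforce that $z_{j,i}=1$ iff $y_1\cdots y_i=j_1\cdots j_i$. A further constraint says that if $z_{j,\ell}=1$, then the $j$th original constraint is violated.

This QCSP is true exactly when the original CSP has no solution. All its constraints are relations on $B$ of bounded arity. Replacing them by gadgets gives a QCSP over $\Gamma$ of depth $n+2\ell+O(1)$, with $2\ell+O(1)$ existential variables on each branch. Since $\beta^{2\ell}$ is polynomial, item 3 follows.
\end{proof}

\end{document}
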